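# On p-adic and integral packings of T-joins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a graph with nonnegative integer edge weights, and let $T\subseteq V$ be nonempty and of even cardinality. Suppose the minimum weight of a $T$-cut is positive. We prove that the integers $k$ for which some optimal fractional packing of $T$-joins is $\frac1k$-integral have greatest common divisor $1$ or $2$, and include every sufficiently large multiple of it. We also determine which of the two cases occurs. It follows that the $p$-adic packing conjecture of Abdi, Cornuéjols and Palion is false as stated, and true when all $T$-cuts have weights of the same parity. The integral form of the latter statement is Seymour's Cycling Conjecture for $T$-joins. We do not settle it, but we reduce it to edge weights $1$ and $2$.

## 1 Introduction

A *graft* is a pair $(G,T)$, where $G=(V,E)$ is a graph and $T\subseteq V$ is an even set of *terminals*. A *$T$-join* is an edge set whose odd degree vertices are exactly the terminals. A *$T$-cut* is a cut $\delta(U)$ with $|U\cap T|$ odd. Assume $T\ne\emptyset$, take weights $w\in\mathbb Z_{\ge0}^E$, and let $\tau$ be the minimum weight of a $T$-cut. By the theorem of Edmonds and Johnson [6] and blocking duality, $\tau$ is the optimal value of

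$$(D)\quad\begin{array}{lll}\max&\mathbf 1^\top y\\ \text{s.t.}&\sum(y_J:e\in J)\le w_e&\forall e\in E\\ &y_J\ge0&\forall J\text{ a }T\text{-join.}\end{array}$$

Which denominators can an optimal solution of (D) have?

Seymour showed that there need not be a half-integral optimal solution [11]. Abdi, Cornuéjols and Palion proved that some power of $2$ always serves as a denominator [1]. This is the $T$-join case of Seymour's *Dyadic Conjecture* on ideal clutters (see [3] for its current status). Seymour also conjectured that, for every ideal clutter, the feasible denominators have greatest common divisor $1$ or $2$ (see [9], §79.3e). The proof in [1] introduces two factors of $2$, one to make the graph Eulerian and one from the matching lattice. We show that the two are never needed in the same place.

To state the result we need a decomposition. Suppose $\tau>0$. The *reduction* of $(G,T,w)$ is obtained by deleting the edges of weight zero, contracting the edges that lie in no minimum $T$-cut, and discarding isolated vertices. Whenever a set of vertices is shrunk, the new vertex is a terminal if, and only if, the set held an odd number of terminals.

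Now take the components of the reduction. While one of them has a minimum $T$-cut with at least two vertices on each side, replace it by the two weighted grafts obtained by shrinking one side or the other. The weighted grafts left at the end are the *pieces*.

A piece is a *Petersen piece* if it becomes the Petersen graph $P_{10}$, with every vertex a terminal, after repeatedly merging parallel edges and suppressing non-terminals of degree two. Merged edges have their weights added. The two edges at a suppressed vertex have equal weights, as we shall see, and the new edge inherits that weight. A Petersen piece is *bad* if some $5$-cycle of the resulting weighted Petersen graph has odd weight. Finally, a weighting is *Eulerian* if all $T$-cuts have weights of the same parity.

**Theorem 1.1.** *Let $(G,T)$ be a graft with $T\neq\emptyset$, and let $w\in\mathbb Z^E_{\ge0}$ satisfy $\tau>0$. Set $g:=1$ if the reduction is Eulerian and no piece is a bad Petersen piece, and set $g:=2$ otherwise. Then the following statements hold:*

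1. *If (D) has a $\frac1k$-integral optimal solution, then $g$ divides $k$.*
2. *(D) has a $\frac1k$-integral optimal solution for every multiple $k$ of $g$ that is sufficiently large in terms of $(G,T,w)$.*

This proves Seymour's conjecture on the greatest common divisor for the clutter of $T$-joins. It also contains the theorem of [1].

What about odd primes $p$? A vector is *$p$-adic* if it is $\frac1{p^j}$-integral for some integer $j\ge0$. A *graft minor* is obtained by deleting and contracting edges and discarding isolated non-terminals. The *Petersen graft* is $(P_{10},V(P_{10}))$. Conjecture 4.1 of [1] predicts that (D) has a $p$-adic optimal solution whenever $(G,T)$ has no Petersen graft minor.

A parity hypothesis is needed here. Take $G=K_{2,3}$ and $w=\mathbf 1$, and let every vertex be a terminal except for one of degree three. This is the familiar graft whose minimal $T$-joins form the clutter $Q_6$ [10]. Here $\tau=2$, and the only optimal solution assigns $\frac12$ to each of the four minimal $T$-joins. Once parity is assumed, the conjecture holds, and so does its converse.

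**Theorem 1.2.** *Let $p$ be an odd prime, and let $(G,T)$ be a graft with $T\ne\emptyset$. Then (D) has a $p$-adic optimal solution for every Eulerian $w\in\mathbb Z^E_{\ge0}$ if, and only if, $(G,T)$ has no Petersen graft minor.*

The "if" direction was noted in [1] for $r$-graphs with $T=V$. The difficulty in general is that splitting off edges, which is how one passes to an $r$-graph, can create a Petersen graft minor. We avoid this by introducing all possible splittings at once. This creates triangles, and the Petersen graph has none.

Can "$p$-adic" be replaced by "integral"? Call a graft *cycling* if (D) has an integral optimal solution for every Eulerian weighting; grafts without terminals count as cycling. For $T$-joins, Seymour's *Cycling Conjecture* says that every graft with no Petersen graft minor is cycling [12] (see also [5]). Jiang, Ma and Shi recently proved the case of planar $r$-graphs [7]. We extend their main lemma to arbitrary grafts and obtain the following.

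**Theorem 1.3.** *Let $(G,T)$ be a graft that is not cycling, but whose proper graft minors are. Among the Eulerian weightings for which (D) has no integral optimal solution, let $w$ be one with $\tau$ minimum. Then $G$ is simple and $w\in\{1,2\}^E$.*

Thus the Cycling Conjecture for $T$-joins holds if it holds for simple graphs with weights $1$ and $2$. A reduction of the same kind is a main step in the theorem of Alspach, Goddyn and Zhang on circuit covers [4].

Our results fall short of the two central questions in the area. We prove neither the Cycling Conjecture for $T$-joins nor that (D) always has a quarter-integral optimal solution.

## 2 Tight joins and the matching lattice

The proof of Theorem 1.1 has two ingredients: a translation of the problem into lattice membership, and Lovász's description of the matching lattice. We present both, and then use them to treat a single piece. Graphs may have parallel edges, and loops are discarded.

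**Tight joins.** Suppose $\tau>0$ and all weights are positive. A $T$-join is *tight* if it meets every minimum $T$-cut exactly once. A solution of (D) *saturates* an edge if the constraint of that edge holds with equality. The optimal solutions of the dual of (D) are the convex combinations of the minimum $T$-cuts. Complementary Slackness and Strict Complementarity therefore give the following, which holds for positive rational weights as well.

**Lemma 2.1.** *A feasible solution of (D) is optimal if, and only if, it is supported on tight joins and saturates every edge that lies in a minimum $T$-cut. Moreover, some rational optimal solution is positive on every tight join, and saturates only the edges that lie in a minimum $T$-cut.*

A weighted graft is *reduced* if it equals its reduction. In that case every optimal solution saturates every edge, so $w$ is a rational combination of tight joins. The *order* of a reduced weighted graft is the least integer $k\geq 1$ such that $kw$ is an integer combination of incidence vectors of tight joins.

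The next lemma is a variant of the principle, developed in [2], that the denominators available in a polyhedron are governed by its affine hull.

**Lemma 2.2.** *Let $\tau>0$, and let $h$ be the order of the reduction of $(G,T,w)$. If (D) has a $\frac1k$-integral optimal solution, then $h$ divides $k$. The converse holds for all sufficiently large $k$.*

*Proof.* Delete the edges of weight zero, and let $E'$ be the edge set of the reduction. Every join of the reduction extends to a $T$-join of $G$ by correcting parities along contracted edges, and the minimum cuts of the two grafts are the same. Hence the tight joins of the reduction are exactly the restrictions to $E'$ of the tight joins of $G$. The first assertion now follows from Lemma 2.1.

For the converse, let $y^\star$ be the solution in the second part of Lemma 2.1, and let $q$ be a common denominator of its entries. Choose an integral vector $\lambda$, supported on tight joins, such that $\sum_J\lambda_J\chi_J$ agrees with $hw$ on $E'$. Given a multiple $k$ of $h$, write $k=aqh+bh$ with $0\le b<q$, and put
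$$y:=\tfrac1k\,(aqh\,y^\star+b\lambda).$$
This vector is $\frac1k$-integral, is supported on tight joins, and saturates $E'$. It tends to $y^\star$ as $k\to\infty$. So for large $k$ it is feasible, and therefore optimal. □

**The matching lattice.** A connected graph with at least one edge is *matching-covered* if each of its edges lies in a perfect matching. A *brick* is a $3$-connected graph in which the deletion of any two vertices leaves a graph with a perfect matching. The *matching lattice* is generated by the incidence vectors of the perfect matchings. Call a vector $z$ on the edges *regular* if $z(\delta(v))$ is the same for all vertices $v$.

**Theorem 2.3** (Lovász [8])**.** *Let $H$ be a matching-covered graph.*

1. *If $H$ is bipartite, or is a brick whose underlying simple graph is not $P_{10}$, then its matching lattice consists of all regular integral vectors.*
2. *The matching lattice of $P_{10}$ consists of the regular integral vectors that have even sum on every $5$-cycle.*

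**The base case.** Note that $w$ is Eulerian if, and only if, $w(\delta(v))\equiv\tau\pmod 2$ for every terminal $v$, and $w(\delta(v))$ is even for every non-terminal $v$. A cut is *trivial* if one of its sides is a single vertex.

**Theorem 2.4.** *Let $(G,T,w)$ be connected and reduced, and suppose every minimum $T$-cut is trivial. Then its order is $1$ if it is Eulerian and is not a bad Petersen piece. Otherwise its order is $2$.*

*Proof.* Let $A:=\{v\in T:w(\delta(v))=\tau\}$ and $B:=V-A$. Every edge has an end in $A$, so $B$ is a stable set. The tight joins are the $T$-joins that have degree one at every vertex of $A$. By Lemma 2.1, every edge lies in a tight join.

If $e,f$ are parallel, then exchanging them in a tight join shows that $\chi_e-\chi_f$ is a difference of two tight joins. So merging parallel edges does not change the order, and we may assume $G$ is simple.

Every $b\in B$ has at least two neighbours. Indeed, the only edge at a non-terminal would lie in no $T$-join. The only edge at a terminal of $B$ would have weight greater than $\tau$, although it has an end in $A$. If a non-terminal has exactly two neighbours, then every $T$-join uses both of its edges or neither. Both edges are saturated, so their weights are equal.

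Define a graph $H$ on vertex set $T$ as follows. Keep every edge of $G$ with both ends in $T$. For each $b\in B$ and each pair $x,y$ of distinct neighbours of $b$, add a new edge $xy$ with *label* $b$. Then $H$ is connected, and
$$K_b:=(N(b)\cup\{b\})\cap T$$
is a clique of $H$ for each $b\in B$.

Let $\pi:\mathbb Z^{E(H)}\to\mathbb Z^E$ be the linear map that fixes the old edges and sends an edge $xy$ with label $b$ to $\chi_{bx}+\chi_{by}$. Then

($\star$) the tight joins are exactly the images under $\pi$ of the perfect matchings of $H$.

To obtain a matching from a tight join, pair up its edges at each $b\in B$, leaving one edge unpaired if $b\in T$. The pairing and the unpaired edge may be chosen freely.

**Claim 1.** *$H$ is matching-covered.*

*Proof of Claim.* Every old edge lies in a tight join, and so in a perfect matching. Consider an edge $xy$ with label $b$. Add to $G$ a new edge $xy$ of small rational weight $\varepsilon>0$, and lower the weights of $bx$ and $by$ by $\varepsilon$. The cuts $\delta(a)$, $a\in A$, keep weight $\tau$, and all other $T$-cuts remain heavier.

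By Lemma 2.1, some $T$-join of the new graph contains the new edge and has degree one on $A$. Replacing that edge by $bx$ and $by$ gives a tight join of $G$. Pairing $bx$ with $by$ yields the required matching. $\diamondsuit$

**Claim 2.** *There is no odd set $U\subseteq T$ with $3\le|U|\le|T|-3$ such that*

- *every perfect matching of $H$ meets $\delta_H(U)$ exactly once, and*
- *for each $b\in B$, either $|K_b\cap U|\le1$ or $|K_b-U|\le1$.*

*Proof of Claim.* Suppose $U$ is such a set. We first show that each $b\in B\cap T$ has at most one neighbour on the other side of $\delta_H(U)$. If it had two, then by the second condition all its neighbours would be on the other side. Every perfect matching would then use its one cut edge at $b$, so by Claim 1 every cut edge would be incident with $b$. The remaining vertices on the side of $b$ would be disconnected from the rest of $H$, a contradiction.

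Extend $U$ to $U'\subseteq V$ by adding each non-terminal $b$ with $|K_b-U|\le1$. Now every $b\in B$ is incident with at most one edge of $\delta_G(U')$. So an edge of $H$ crosses $\delta_H(U)$ exactly as many times as its image under $\pi$ crosses $\delta_G(U')$. By ($\star$), every tight join meets $\delta_G(U')$ exactly once. An optimal solution of (D) saturates every edge, so $w(\delta_G(U'))=\tau$. This is a non-trivial minimum $T$-cut, a contradiction. $\diamondsuit$

**Claim 3.** *$H$ is bipartite or a brick.*

*Proof of Claim.* Suppose $H$ is not bipartite, so it has at least four vertices.

Assume first that deleting some two vertices leaves no perfect matching. By Tutte's theorem, there is a set $S$ with $|S|\ge2$ such that $H-S$ has $|S|$ odd components. As $H$ is matching-covered, $S$ is stable and $H-S$ has no even component. As $H$ is not bipartite, some component $U$ has at least three vertices. Every perfect matching meets $\delta_H(U)$ exactly once. A clique that meets $U$ has at most one vertex outside $U$, since such vertices lie in the stable set $S$. This contradicts Claim 2.

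Assume next that $H-\{u,v\}$ is disconnected. It has a perfect matching, so its components are even. Let $W$ be one of them, and put $U:=W\cup\{u\}$. A perfect matching meets $\delta_H(U)$ in an odd number of edges, each incident with $u$ or $v$, and hence in exactly one edge. A clique that meets $W$ has at most one vertex outside $U$. A clique that misses $W$ has at most one vertex inside $U$. This again contradicts Claim 2. So $H$ is a brick. $\diamondsuit$

Suppose the underlying simple graph of $H$ is $P_{10}$. It has no triangle, so every $b\in B$ is a non-terminal with exactly two neighbours. This case therefore occurs precisely when $(G,T,w)$ is a Petersen piece, and such a piece is Eulerian. Here $\pi$ is injective, and $w=\pi(z)$ for a regular integral vector $z$. Merge the parallel edges of $H$, which as before does not affect membership in the lattice. By ($\star$) and Theorem 2.3(2), the order is $2$ if the piece is bad, and $1$ otherwise.

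We may therefore assume that Theorem 2.3(1) applies to $H$.

**Claim 4.** *For an integer $k\geq 1$, the vector $kw$ is an integer combination of tight joins if, and only if, it is Eulerian.*

*Proof of Claim.* In any such combination the coefficients sum to $k\tau$, as one sees at a vertex of $A$. Comparing degree parities shows that $kw$ is Eulerian.

Conversely, suppose $kw$ is Eulerian. We construct $z\in\mathbb Z^{E(H)}$ with $\pi(z)=kw$ and $z(\delta_H(v))=k\tau$ for all $v\in T$. On the edges of $G$ inside $A$, let $z$ agree with $kw$. Now fix $b\in B$. We first choose an integer $r_x$ for each $x\in N(b)$.

- If $b\notin T$, put $r_x:=kw_{bx}$.
- If $b\in T$, put $r_x:=\frac12\big(kw(\delta(b))-k\tau\big)$ for two chosen neighbours $x$, and $r_x:=0$ for the others. Then put $z_{bx}:=kw_{bx}-r_x$ for all $x\in N(b)$, so that $z(\delta_H(b))=k\tau$.

In both cases $r$ has even sum, and its two entries are equal if $|N(b)|=2$. On three or more coordinates, the vectors $\chi_x+\chi_y$ with $x\ne y$ generate all integral vectors of even sum. So in every case $r$ is an integer combination of these vectors. Use the coefficients as the values of $z$ on the edges with label $b$.

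Then $\pi(z)=kw$, and hence $z(\delta_H(a))=kw(\delta(a))=k\tau$ for each $a\in A$. By Theorem 2.3(1), $z$ lies in the matching lattice of $H$. The claim follows from ($\star$). $\diamondsuit$

Since $2w$ is always Eulerian, Claim 4 finishes the proof. □

## 3 Proof of the main theorem

It remains to assemble the pieces. We glue along minimum cuts, as in [1, 8].

**Lemma 3.1.** *Let $(G,T,w)$ be connected and reduced, and let $\delta(U)$ be a non-trivial minimum $T$-cut. Let $G_1,G_2$ be the weighted grafts obtained by shrinking $U$ and $V-U$, respectively. Then each $G_i$ is a connected and reduced graft minor with minimum cut weight $\tau$. The order of $(G,T,w)$ is the least common multiple of their orders.*

*Proof.* Some component of $G[U]$ has an odd number of terminals. If it were not all of $G[U]$, it would define a lighter $T$-cut. So $G[U]$ is connected, and likewise $G[V-U]$. Thus each $G_i$ is a graft minor. Its odd cuts are $T$-cuts of $G$ and include $\delta(U)$, so their minimum weight is $\tau$.

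**Claim 1.** *Each $G_i$ is reduced. The tight joins of $G$ are exactly the sets $J_1\cup J_2$, where $J_i$ is a tight join of $G_i$ and $J_1,J_2$ use the same edge of $\delta(U)$.*

*Proof of Claim.* Let $y^i$ be the solution for $G_i$ given by the second part of Lemma 2.1. For tight joins $J_1,J_2$ that share the edge $f\in\delta(U)$, put
$$y_{J_1\cup J_2}:=\frac{y^1_{J_1}\,y^2_{J_2}}{w_f}.$$
Both $y^1$ and $y^2$ saturate $\delta(U)$. So $y$ has value $\tau$, and it puts the same load as $y^i$ on each edge of $G_i$. In particular, $y$ is optimal for $G$.

It follows that all the sets $J_1\cup J_2$ are tight. It also follows that $y^i$ saturates every edge of $G_i$, so $G_i$ is reduced. Conversely, minimum cuts of $G_i$ are minimum cuts of $G$, so a tight join of $G$ restricts to a tight join of $G_i$. $\diamondsuit$

By Claim 1, an expression of $kw$ as an integer combination of tight joins restricts to such an expression in each $G_i$.

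Conversely, suppose the restrictions of $kw$ to $G_1,G_2$ are integer combinations of tight joins, with coefficient vectors $\lambda,\mu$. For each $f\in\delta(U)$, fix tight joins $J_1^f,J_2^f$ of $G_1,G_2$ that contain $f$. Then
$$kw=\sum_{f\in\delta(U)}\Big(\sum_{J_1\ni f}\lambda_{J_1}\chi_{J_1\cup J_2^f}+\sum_{J_2\ni f}\mu_{J_2}\chi_{J_1^f\cup J_2}-kw_f\,\chi_{J_1^f\cup J_2^f}\Big),$$
which is an integer combination of tight joins of $G$. □

*Proof of Theorem 1.1.* By Lemma 2.2, it suffices to show that the reduction has order $g$.

Each minimum $T$-cut of the reduction lies within one component. So every component is reduced and has minimum cut weight $\tau$, and a tight join consists of one tight join from each component.

If the restriction of $kw$ to a component is an integer combination of tight joins, then its coefficients sum to $k\tau$. Combinations with equal coefficient sums can be joined by a formula like the one above, using one fixed tight join in each component. Hence the order of the reduction is the least common multiple of the orders of its components. By Lemma 3.1, it is the least common multiple of the orders of the pieces.

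Each vertex of the reduction appears in exactly one piece, with the same weighted degree. Every other vertex of a piece is a terminal of weighted degree $\tau$. So the reduction is Eulerian if, and only if, every piece is. Theorem 2.4 now shows that the order is $g$. □

*Proof of Theorem 1.2.* Suppose there is no Petersen graft minor, and let $w$ be Eulerian. If $\tau=0$, take $y=\mathbf 0$. Otherwise the reduction is Eulerian, since its odd cuts are $T$-cuts of $G$.

Every piece is a graft minor of $(G,T)$, because unwanted components can be contracted to isolated non-terminals. So there is no Petersen piece, and $g=1$. Apply Theorem 1.1(2) with $k$ a large power of $p$.

Conversely, suppose the Petersen graft is obtained by deleting $D\subseteq E$, contracting $C\subseteq E$, and discarding isolated non-terminals. Give weight $0$ to the edges of $D$, weight $4$ to the edges of $C$, and weight $1$ to the other fifteen edges.

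Call a vertex *wrong* if it is a terminal of even weighted degree or a non-terminal of odd weighted degree. Each component of $(V,C)$ has an even number of wrong vertices. So by raising the weights on a suitable subset of $C$ to $5$, we can ensure that no vertex is wrong.

The resulting weighting is Eulerian and has $\tau=3$. Its reduction is the Petersen graft with unit weights, which is a bad Petersen piece. Thus $g=2$, and by Theorem 1.1(1) there is no $p$-adic optimal solution. □

## 4 Integral packings

In this section we prove Theorem 1.3. We need the following lemma of Jiang, Ma and Shi.

**Lemma 4.1** ([7], Lemma 2.1)**.** *Let $D$ be a digraph with a directed walk from $s$ to $t$, and let $c:V(D)\to\{1,2,3,4\}$. Then there is a map $c':V(D)\to\{1,2,3,4\}$ such that*

1. *whenever $x$ and $y$ are joined by arcs in both directions, $c'(x)=c'(y)$ if, and only if, $c(x)=c(y)$; and*
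2. *$c'$ takes at most three values on some directed walk from $s$ to $t$.*

Call $w\in\mathbb Z^E_{\ge0}$ a *$k$-weighting* if every $T$-cut has weight at least $k$, every terminal has weighted degree congruent to $k$ modulo $2$, and every non-terminal has even weighted degree. A $k$-weighting *packs* if there are $k$ $T$-joins, with repetition allowed, that together use each edge $e$ at most $w_e$ times. A graft is cycling if, and only if, all its $k$-weightings pack for all $k$.

The next lemma carries Lemma 2.2 of [7] from $r$-graphs to grafts. The strategy of the proof is theirs.

**Lemma 4.2.** *Let $k\ge1$, let $w$ be a $k$-weighting of $(G,T)$, and let $e=uv$ be an edge with $w_e\ge3$. If the $k$-weighting $w+2\chi_e$ packs, then there is a $T$-join $J$ such that $w-\chi_J$ is a $(k-1)$-weighting.*

*Proof.* Regard weights as edge multiplicities. It suffices to find a suitable $T$-join in the resulting multigraph, because pairs of parallel edges can then be dropped from it.

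Take $k$ disjoint $T$-joins $J_1,\dots,J_k$ in the multigraph of $w+2\chi_e$. The unused edges have even degree at every vertex, so we may add them to $J_1$. If some $J_i$ contains two copies of $e$, then dropping these shows that $w$ packs, and any join of that packing will do.

We may therefore assume that each of $J_1,\dots,J_5$ contains exactly one copy of $e$. For $i\le4$, let $H_i$ be $J_i$ without its copy of $e$. Each $H_i$ is a $T'$-join, where $T':=T\triangle\{u,v\}$. Put
$$H:=H_1\cup\dots\cup H_4,\qquad K:=J_5\cup\dots\cup J_k.$$
The multigraph of $w$ consists of $H$, $K$ and two further copies of $e$. Let
$$\mathcal F:=\{X\subseteq V:\ u\in X,\ v\notin X,\ |X\cap T|\text{ is odd},\ |\delta(X)\cap K|=k-4\}.$$
For each $X\in\mathcal F$, the cut $\delta(X)$ contains an edge of $H$, as otherwise its weight would be $k-2$.

**Claim 1.** *$\mathcal F$ is closed under union and intersection.*

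*Proof of Claim.* Let $X,Y\in\mathcal F$. The only edge of $J_5$ in $\delta(X)$ or $\delta(Y)$ is its copy of $e$. So $J_5$ meets each of $\delta(X\cap Y)$ and $\delta(X\cup Y)$ exactly once, and both are $T$-cuts. Each of them then contains at least $k-4$ edges of $K$. By submodularity, each contains exactly $k-4$. $\diamondsuit$

**Claim 2.** *$H$ can be partitioned into four $T'$-joins $H'_1,\dots,H'_4$ such that $H'_2\cup H'_3\cup H'_4$ meets $\delta(X)$ for every $X\in\mathcal F$.*

*Proof of Claim.* We may assume $\mathcal F\ne\emptyset$. Write $x\preceq y$ if every member of $\mathcal F$ that contains $x$ also contains $y$. This relation is reflexive and transitive, and $u\not\preceq v$. Let $Z$ be the set of vertices reachable from $u$ by traversing edges of $H$ and making steps from $x$ to $y$ with $x\preceq y$.

Suppose $v\notin Z$. Then each $z\in Z$ lies in some member of $\mathcal F$, since $z\not\preceq v$. By Claim 1, $\{y:z\preceq y\}$ is the smallest such member, and it is contained in $Z$. Taking the union over $z\in Z$ gives $Z\in\mathcal F$. But no edge of $H$ lies in $\delta(Z)$, a contradiction. So $v\in Z$.

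Let $D$ be the digraph with vertex set $H$ that has an arc from $f$ to $f'\neq f$ whenever $x\preceq y$ for some end $x$ of $f$ and some end $y$ of $f'$. Since $v\in Z$ and $u\not\preceq v$, there is a directed walk in $D$ from an edge $s$ to an edge $t$, where $u\preceq x$ for an end $x$ of $s$, and $y\preceq v$ for an end $y$ of $t$.

Every directed walk from $s$ to $t$ includes an edge of $\delta(X)$, for each $X\in\mathcal F$. Otherwise, by induction along the walk, all of its edges would have both ends in $X$. This would force $v\in X$.

Colour the edges of $H_i$ with $i$, and apply Lemma 4.1. Edges with a common end are joined in $D$ by arcs in both directions. So at each vertex of $G$, the new colouring differs from the old by a permutation of the four colours. The four old classes have the same degree parity at that vertex. Hence the new classes are again $T'$-joins. Let $H_1'$ be a class missed by the walk in Lemma 4.1(2). $\diamondsuit$

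Let $J$ consist of $H'_1$ and one of the two further copies of $e$. Then $J$ is a $T$-join, and $w-\chi_J$ has the required degree parities. Let $\delta(X)$ be a $T$-cut with $u\in X$.

If $v\in X$, then $\delta(X)$ meets each of $H'_2,H'_3,H'_4,J_5,\dots,J_k$. So it retains at least $k-1$ edges.

If $v\notin X$, then $\delta(X)$ retains the other further copy of $e$, an even number of edges of $H'_2\cup H'_3\cup H'_4$, and $k-4+2j$ edges of $K$ for some $j\ge0$. If $j\geq 1$, these are at least $k-1$ edges. If $j=0$, then $X\in\mathcal F$, and the even number is positive by Claim 2. Again at least $k-1$ edges remain. □

*Proof of Theorem 1.3.* Put $k:=\tau$, so that $w$ is a $k$-weighting that does not pack. Clearly $k\ge1$.

We first note that all $(k-1)$-weightings pack. Such a weighting has minimum cut weight $k-1+2j$ for some $j\ge0$. If $j=0$, then it packs by the choice of $w$.

Suppose some $(k-1)$-weighting with $j>0$ does not pack, and choose one, $w'$, with $\mathbf 1^\top w'$ minimum. It has no entry $0$, since proper graft minors are cycling. It has no entry above $1$, since lowering that entry by $2$ would give a smaller $(k-1)$-weighting that does not pack. So $w'=\mathbf 1$, and every $T$-cut of $G$ has at least $k+1$ edges. But $w$ has no entry $0$ either, so $\tau\ge k+1$, a contradiction.

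Next, every $k$-weighting that does not pack has all its entries between $1$ and $k-1$. Indeed, an edge of weight $0$ can be deleted, and an edge of weight at least $k$ can be contracted. In both cases a packing in the proper minor extends to $G$. Similarly, $G$ is simple, because a loop can be deleted and parallel edges can be merged.

There is therefore a $k$-weighting $\bar w\ge w$ that does not pack and is maximal with this property. Suppose $\bar w_e\ge3$ for some edge $e$. By maximality, $\bar w+2\chi_e$ packs. Lemma 4.2 gives a $T$-join $J$ such that $\bar w-\chi_J$ is a $(k-1)$-weighting. This weighting packs, so $\bar w$ does too, a contradiction. Hence $1\le w_e\le\bar w_e\le2$ for every edge $e$. □

## 5 A conjecture

The threshold in Theorem 1.1(2) depends on the weighted graft. We expect that this dependence can be removed.

**Conjecture 5.1.** *There is an absolute constant $k_0$ such that, for every weighted graft with $\tau>0$, (D) has a $\frac1k$-integral optimal solution for every multiple $k\ge k_0$ of $g$.*

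For bridgeless cubic graphs, this would give a bounded number of perfect matchings that cover all edges equally often, a weak form of the Berge–Fulkerson conjecture.
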